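# Optimal Adaptive Tensor Methods Under Gradient-Dependent Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of derivatives up to order $p\ge2$ are needed to find an $\epsilon$-stationary point when the $p$-th order tensor is locally Lipschitz and $\nabla^2f\succeq-(M_0+M_1\|\nabla f\|)I$. We give a method that uses none of the smoothness or curvature constants, and a lower bound for all randomized algorithms. For small $\epsilon$, the two bounds agree up to a factor depending only on $p$. The classical order $\epsilon^{-(p+1)/p}$ is optimal exactly when $M_0>0$. When $M_0=0<M_1$, the optimal order is $\epsilon^{-3(p+1)/(3p+1)}$, which is $\epsilon^{-9/7}$ for second-order methods. Such functions need not be weakly convex, and acceleration is obtained from a momentum that fades on all time scales.

## 1 Introduction

Tensor methods of order $p$ find a point with $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations when $\nabla^pf$ is Lipschitz [3], and this is optimal for general nonconvex functions [5]. Following the $(L_0,L_1)$ condition of [20], several works let the Lipschitz constant grow with the gradient; see [19, 12, 10, 1] for $p=2$ and [13, 23] for general $p$. In particular, Jerad [13] obtains $\mathcal O(|\log\epsilon|\,\epsilon^{-(p+1)/p})$ under a local condition of this kind. His analysis also assumes one-sided bounds on the derivatives, the first of which is

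$$\nabla^2f(x)\succeq-\big(M_0+M_1\|\nabla f(x)\|\big)I .\tag{1.1}$$

In [13], this inequality serves to bound the step length. But it also measures nonconvexity, and it reduces to convexity when $M_0=M_1=0$. We ask how much faster an algorithm can be because of it.

Let $\Delta$ bound the initial optimality gap and let $L_0$ be the constant term in the Lipschitz bound. Define

$$\mu=M_0+M_1\epsilon+\frac{\epsilon^2}{\Delta},\qquad \mathcal C_1=\Delta L_0^{\frac1p}\epsilon^{-\frac{p+1}p},\qquad \mathcal C_2=\Delta L_0^{\frac2{3p+1}}\Big(\frac{\mu}{\epsilon^4}\Big)^{\frac{p+1}{3p+1}}.\tag{1.2}$$

We prove that the minimax evaluation complexity is

$$\Theta\big(1+\min(\mathcal C_1,\mathcal C_2)\big),$$

with constants depending only on $p$. This holds for every $\epsilon$ under global smoothness, and for $\epsilon$ below an explicit threshold under local smoothness. Thus only the negative curvature allowed at gradient norm $\epsilon$ affects the complexity.

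The two extreme exponents were known under global smoothness. The nonconvex one is recalled above, and the convex one, $2(p+1)/(3p+1)$, appears in [9, 11] up to logarithmic factors. For first-order methods, the benefit of weak convexity ($M_1=0$) is studied in [4, 22]. To our knowledge, the range between the extremes had not been determined for any $p\ge2$.

The main difficulty is the term $M_1$. When $M_1=0$, one can add a proximal term, as in [4], and apply an optimal convex method [16, 7, 14]. When $M_1>0$, a proximal term of size $\mu$ does not convexify $f$ where the gradient is much larger than $\epsilon$, and accelerated methods visit such points. A tangent plane computed there may cut off the minimizer. We therefore compare the momentum with a moving target, built one time scale at a time, and we let the momentum fade so that it can follow this target at constant cost.

Several ingredients are borrowed. Steps over small balls follow [8], and the acceptance levels resemble those of [15]. The count of rejected steps is a perceptron argument [17], and multiscale expansions of moving targets are used in online learning [21]. The hard function combines a convex chain with a separable nonconvex term, as in [6], and is hidden by a random rotation, as in [5].

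Section 2 states the assumptions and the algorithm. Subsection 3.1 proves the upper bound and Subsection 3.2 the lower bound, with the case $p=2$ made explicit. Subsection 3.3 treats the optimality gap, and Section 4 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and its induced norms, $\mathcal B(x,\rho)$ for a closed ball, and $t_+=\max(t,0)$. The degree-$p$ Taylor polynomial of $f$ at $x$ is $T_f(x,s)$. An evaluation returns $f$ and its derivatives up to order $p$ at one point.

## 2 Adaptive Tensor Methods with Fading Momentum

Fix $p\ge2$, a function $f:\mathbb R^n\to\mathbb R$ and a starting point $x_{\rm init}$.

**Assumption 1.** $f\in C^p(\mathbb R^n)$.

**Assumption 2.** $f(x_{\rm init})-\inf f\le\Delta$ for a given $\Delta>0$.

**Assumption 3.** There are $L_0,L_1\ge0$ and $\delta\in(0,\infty]$ such that
$$\|\nabla^pf(x)-\nabla^pf(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|\quad\text{whenever }\|x-y\|\le\delta .$$

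**Assumption 4.** There are $M_0,M_1\ge0$ such that (1.1) holds for all $x$.

These are the assumptions of [13], without its one-sided bounds on the derivatives of orders $3,\dots,p$. We put $r=\min(\delta,L_1^{-1/p})$. If $L_1=0$, the Lipschitz bound is global and we may take $r=\infty$.

The case $M_0=0$ contains many nonconvex functions. Let $f=h\circ\Psi$, where $h$ is convex, $\|\nabla^2\Psi\|\le\beta$, and the Jacobian satisfies $\|\Psi'(x)^\top v\|\ge\varsigma\|v\|$ for all $x,v$. Then
$$\nabla^2f\succeq-\beta\|\nabla h\|I\succeq-(\beta/\varsigma)\|\nabla f\|I.$$
The curved valley $(x_2-\sin x_1)^2$ is of this form and is not weakly convex.

We first integrate Assumption 4. The resulting inequality is of the type that defines primal-lower-nice functions [18].

**Lemma 2.1.** *Under Assumptions 1 and 4, if $M_1\|z-w\|\le1/4$, then*
$$f(z)\ge f(w)+\nabla f(w)^\top(z-w)-2\big(M_0+M_1\|\nabla f(w)\|\big)\|z-w\|^2 .$$

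*Proof.* See Appendix A.1. ∎

Next, the Taylor error on a ball is controlled by the gradient at any point of that ball.

**Lemma 2.2.** *Under Assumptions 1 and 3, let $\rho\le\delta/2$, $w\in\mathcal B(y,\rho)$ and $\eta=3\rho^p(L_0+L_1\|\nabla f(w)\|)$. Then, for $\|s\|\le\rho$,*
$$\|\nabla f(y+s)-\nabla_sT_f(y,s)\|\le\eta,\qquad|f(y+s)-T_f(y,s)|\le\eta\rho .$$

*Proof.* For $t\in[0,1]$, compare both $\nabla^pf(y+ts)$ and $\nabla^pf(y)$ with $\nabla^pf(w)$. By Assumption 3, they differ from each other by at most $3\rho(L_0+L_1\|\nabla f(w)\|)$. Insert this in the integral remainders of Taylor's formula. ∎

The method uses two kinds of moves. The first ignores curvature.

**Plain step at $x$ with radius $\rho$.** For $\sigma=\epsilon/2,\epsilon,2\epsilon,\dots$, let $s_\sigma$ minimize $T_f(x,s)+\frac{\sigma}{2\rho}\|s\|^2$ over $\|s\|\le\rho$. Stop at the first $\sigma$ with $\|s_\sigma\|<\rho$; it exists because $T_f(x,\cdot)$ is bounded on the ball. Evaluate at $x+s_\sigma$ if $\sigma=\epsilon/2$, and at $x+s_{\sigma/2}$ otherwise. The step succeeds, and returns this point, if $f$ has decreased by at least $\epsilon\rho/8$.

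The second move is an accelerated phase. Given a center $c$ and a length $D$, it works with

$$F(x)=f(x)+\frac\lambda2\|x-c\|^2,\qquad\lambda=\frac{\epsilon}{400D}.\tag{2.1}$$

For $N=2^J$ and $0\le j\le J$, define

$$h_j=\frac N{2^j},\qquad\Lambda_j(t)=\Big(1-\frac{|t|}{h_j}\Big)_+,\qquad\omega_j=\frac1{10}\Big(\frac9{10}\Big)^j,\qquad\Lambda=\sum_{j=0}^J\omega_j\Lambda_j .$$

Note that $\Lambda(0)=\sum_j\omega_j\le1$.

**Algorithm 1: `PHASE`$(x,R,N)$**

1. Set $\rho=RN^{-3/2}$, $G=10^{-6}\lambda R\sqrt N$, $x_0=x$ and $k=m=0$. For $i\in\mathbb Z$, let $\phi_i=F(x_0)-iG\rho$.
2. Set $u=-\frac\rho2\sum_{l=1}^m\Lambda(k-k_l)\nu_l$ and $y=x_k+u$.
3. Find $s$ with $\|s\|\le\rho$ and
$$\nabla_sT_F(y,s)^\top s+\rho\|\nabla_sT_F(y,s)\|\le G\rho/16.\tag{2.2}$$
Evaluate at the trial point $w=y+s$ and let $g=\nabla F(w)$.
4. If $F(w)\le\phi_{k+1}$, accept the trial: set $x_{k+1}=w$ and increase $k$ by one. If now $k=N$, declare **success** and return $x_N$.
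5. If $F(w)$ failed that test, reject the trial: increase $m$ by one, and set $k_m=k$ and $\nu_m=g/\max(G,\|g\|)$. Compute
$$Q=\sum_{l,l'\le m}\Lambda(k_l-k_{l'})\,\nu_l^\top\nu_{l'} .$$
If $m+Q\ge N$, declare **failure**.
6. Return to Step 2.

**Algorithm 2: Adaptive $p$-th order method with Fading Momentum, `ATp-FM`**

The inputs are $x_{\rm init}$, $\Delta$ and $\epsilon$. The method halts as soon as it evaluates a point with $\|\nabla f\|\le\epsilon$. Set $c=x_{\rm init}$. For $B=1,2,4,\dots$, perform the following round.

1. Take plain steps at $c$ with radius $\Delta/(\epsilon B)$, replacing $c$ by each returned point, until one fails.
2. For $N=1,2,4,\dots,B$, set $D=N\Delta/(\epsilon B)$ and do the following.
   - **(a)** Call `PHASE`$(c,D,N)$ until it fails. After each success, replace $c$ by the returned point and redefine $F$ by (2.1).
   - **(b)** Keep $c$ and $F$ fixed and set $x=c$. For $i=1,\dots,\log_2N$, call `PHASE`$(x,D/16^i,N/2^i)$ until it fails or has been called $3\cdot10^6$ times. After each success, replace $x$ by the returned point.

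Any first-order critical point of $T_F(y,\cdot)$ on the ball satisfies (2.2). For $p=2$, all subproblems are trust-region subproblems. The momentum $u$ is built only from rejected trials, and $\Lambda$ determines how fast each of them is forgotten. We have not tried to make the numerical constants small.

The next lemma contains everything we need about $\Lambda$.

**Lemma 2.3.** *A call of `PHASE` makes at most $2N$ trials, and each satisfies $\|w-x_k\|\le3R/(2N)$. Suppose the call fails with $k=K$. Put $x_k=x_0$ for $k<0$ and $\mathcal G_j=\{K-N,K-N+h_j,\dots,K\}$. Then*

$$\Big(\sum_{k\in\mathcal G_j}\Big\|\sum_{l=1}^m\Lambda_j(k-k_l)\nu_l\Big\|^2\Big)^{1/2}\le2\sqrt{N/\omega_j}\qquad(0\le j\le J),\tag{2.3}$$

$$\Big(\sum_{k\in\mathcal G_j\setminus\mathcal G_{j-1}}\|x_{k-h_j}-2x_k+x_{k+h_j}\|^2\Big)^{1/2}\le\frac{4R}{2^j\sqrt{\omega_j}}\qquad(1\le j\le J).\tag{2.4}$$

*Proof.* At any moment of the call, define
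$$W_j(t)=\sum_{l:\ t-h_j<k_l\le t}\nu_l\quad(t\in\mathbb Z),\qquad Q_j=\frac1{h_j}\sum_t\|W_j(t)\|^2 .$$
Two integer intervals with $h_j$ elements, starting at $k$ and $k'$, share $h_j\Lambda_j(k-k')$ elements. Hence
$$Q=\sum_j\omega_jQ_j,\qquad\sum_l\Lambda_j(k-k_l)\nu_l=\frac1{h_j}\sum_{t=k}^{k+h_j-1}W_j(t).$$
By Cauchy–Schwarz, any set $\mathcal G$ of integers spaced at least $h_j$ apart satisfies

$$\sum_{k\in\mathcal G}\Big\|\sum_l\Lambda_j(k-k_l)\nu_l\Big\|^2\le Q_j.\tag{2.5}$$

Since $Q\ge0$, at most $N$ trials are rejected, and at most $N$ are accepted. In Step 2 we have $Q<N$, so (2.5) gives
$$\|u\|\le\frac\rho2\sum_j\omega_j\sqrt{Q_j}\le\frac\rho2\sqrt N.$$
Thus $\|w-x_k\|\le\frac32\rho\sqrt N=3R/(2N)$.

The quantity $\sqrt Q$ is a seminorm of $(\nu_l)$, so one rejection increases it by at most $1$. At failure, therefore, $Q\le4N$ and $Q_j\le4N/\omega_j$. Now (2.5) gives (2.3).

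To prove (2.4), let $\Lambda^+(t)=\Lambda(t)$ for $t\ge0$ and $\Lambda^+(t)=0$ for $t<0$. Set $u_k=-\frac\rho2\sum_l\Lambda^+(k-k_l)\nu_l$ for $k\in\mathbb Z$. For every $k<K$, we have $x_{k+1}-x_k=u_k+s_k$ with $\|s_k\|\le\rho$.

The sequence $\gamma(t)=\Lambda^+(t)-\Lambda^+(t-1)$ has $\ell_1$ norm at most $2$. Writing $h=h_j$,
$$u_k-u_{k-h}=-\frac\rho2\sum_t\gamma(k-t)W_j(t).$$
Young's convolution inequality yields $\sum_k\|u_k-u_{k-h}\|^2\le\rho^2hQ_j$. Finally,
$$x_{k-h}-2x_k+x_{k+h}=\sum_{t=k}^{k+h-1}\big[(u_t-u_{t-h})+(s_t-s_{t-h})\big].$$
For the indices $k$ in (2.4), these ranges of $t$ are disjoint, and there are at most $N$ of them. So the left side of (2.4) is at most $h\rho(\sqrt{Q_j}+2\sqrt N)\le4h\rho\sqrt{N/\omega_j}$, which equals the right side. ∎

**Lemma 2.4.** *Under Assumptions 1 and 2, round $B$ of `ATp-FM` uses $\mathcal O(B)$ evaluations, with an absolute constant.*

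*Proof.* The value $f(c)$ never increases, and its total decrease is at most $\Delta$. A successful plain step lowers it by at least $\Delta/(8B)$. A success in Step 2(a) uses at most $2N$ trials and lowers it by at least
$$NG\rho=10^{-6}\lambda D^2=\frac{N\Delta}{4\cdot10^8B}.$$
These successes therefore cost $\mathcal O(B)$ in total. For each $N$, the failure in Step 2(a) and all of Step 2(b) cost $\mathcal O(\sum_iN/2^i)=\mathcal O(N)$. The values of $N$ sum to less than $2B$. ∎

It remains to find a round in which the method must halt.

## 3 Complexity analysis

### 3.1 Upper bound

We begin with the plain step.

**Lemma 3.1.** *Under Assumptions 1 and 3, a plain step with $15\rho\le\min\big(r,(\epsilon/L_0)^{1/p}\big)$ either succeeds or evaluates an $\epsilon$-stationary point.*

*Proof.* Let $\sigma$ be the last value tried and apply Lemma 2.2 with $w=x+s_\sigma$. Since $p\ge2$,
$$\eta\le0.03\max(\epsilon,\|\nabla f(w)\|).$$
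The minimizer $s_\sigma$ is interior, so $\|\nabla f(w)\|\le\sigma+\eta$. As $\epsilon\le2\sigma$, it follows that $\|\nabla f(w)\|\le2\sigma$ and $\eta\le0.06\sigma$.

If $\sigma=\epsilon/2$, then $w$ is $\epsilon$-stationary. Otherwise $\|s_{\sigma/2}\|=\rho$, and
$$f(x+s_{\sigma/2})\le f(x)-\sigma\rho/4+\eta\rho\le f(x)-\epsilon\rho/8.\qquad∎$$

We turn to the accelerated phase. Through Lemma 3.5, we suppose that Assumptions 1–4 hold and that

$$(M_0+M_1\epsilon)D\le10^{-7}\epsilon.\tag{3.1}$$

In particular, $M_1D\le10^{-7}$. On $\Omega=\mathcal B(c,400D)$ we have $\|\nabla f-\nabla F\|\le\epsilon$. Also, $2(M_0+M_1\epsilon)\le\lambda/4$. Lemma 2.1 therefore gives, for all $w,z\in\Omega$,

$$F(z)\ge F(w)+\nabla F(w)^\top(z-w)+\Big(\frac\lambda4-2M_1\|\nabla F(w)\|\Big)\|z-w\|^2.\tag{3.2}$$

Although $F$ need not be convex, it satisfies Jensen's inequality after a small displacement.

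**Lemma 3.2.** *Let $\bar q=\sum_i\pi_ia_i$ be a convex combination of points of $\Omega$, and let $\xi=4M_1\sum_i\pi_i\|a_i-\bar q\|^2$. If $\mathcal B(\bar q,\xi)\subseteq\Omega$, this ball contains a point $q$ with $F(q)\le\sum_i\pi_iF(a_i)$.*

*Proof.* Let $q$ minimize $F$ on the ball, so that $\nabla F(q)^\top(\bar q-q)=\xi\|\nabla F(q)\|$. Averaging (3.2) with $w=q$ and $z=a_i$ gives
$$\sum_i\pi_iF(a_i)\ge F(q)+\|\nabla F(q)\|\big(\xi-\xi/2-2M_1\xi^2\big).$$
The last factor is nonnegative because $M_1\xi\le400M_1D\le1/4$. ∎

We say that a call `PHASE`$(x,R,N)$ is *admissible* if $\|x-c\|\le D$, $R\le D$ and

$$14\rho\le r,\qquad192(L_0+L_1\epsilon)\rho^p\le G.\tag{3.3}$$

By Lemma 2.3, its trial points lie within $3R/2$ of $x$, and hence in $\Omega$.

**Lemma 3.3.** *Every trial of an admissible call satisfies, with $\Gamma=\max(G,\|g\|)$,*
$$g^\top(y-w)\ge\rho\|g\|-\rho\Gamma/8 .$$

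*Proof.* Let $\tilde g=\nabla_sT_F(y,s)$. Since $p\ge2$, the functions $F$ and $f$ have the same Taylor error. Lemma 2.2 and (3.3) give
$$\|g-\tilde g\|\le3\rho^p(L_0+L_1\epsilon+L_1\|g\|)\le\Gamma/32.$$
Using (2.2),
$$-g^\top s\ge\rho\|\tilde g\|-G\rho/16-\rho\Gamma/32\ge\rho\|g\|-\rho\Gamma/8.\qquad∎$$

The following lemma is the core of the analysis. It shows that failure certifies near-optimality on a ball of radius $R=N^{3/2}\rho$, as one would expect for a convex function.

**Lemma 3.4.** *If an admissible call `PHASE`$(x,R,N)$ fails, then*
$$F(x)-\min_{\mathcal B(x,R)}F\le\lambda R^2/100.$$

*Proof.* We use the notation of Lemma 2.3. Note that $K<N$ and $F(x_k)\le\phi_k$ for all integers $k\le K$.

Suppose that some $z\in\mathcal B(x,R)$ has $F(z)<F(x)-\lambda R^2/100$. Since $\lambda R^2/100=10^4NG\rho$, we have $F(z)\le\phi_k-E$ for all $k\le K$, where $E=5000NG\rho$.

*Step 1: constructing a moving target.* Put $\theta_j=(3/5)^j$ and $V=300R$. For $j=0,\dots,J$ and $k\in\mathcal G_j$, we construct points

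$$q_j(k)=x_k+\theta_jv_j(k)\quad\text{with}\quad F(q_j(k))\le\phi_k-\theta_jE.\tag{3.4}$$

Start with $q_0(k)=z$. For $j\ge1$ and $k\in\mathcal G_j$, let $k_\pm=k$ if $k\in\mathcal G_{j-1}$, and $k_\pm=k\pm h_j$ otherwise. Obtain $q_j(k)$ by applying Lemma 3.2 to
$$\bar q=\tfrac25x_k+\tfrac3{10}q_{j-1}(k_-)+\tfrac3{10}q_{j-1}(k_+).$$
Since $\phi_k$ is affine in $k$, this preserves (3.4).

Define $d_0=v_0$ and, for $j\ge1$,

$$d_j(k)=v_j(k)-\frac{v_{j-1}(k_-)+v_{j-1}(k_+)}2=\frac{x_{k_-}-2x_k+x_{k_+}}{2\theta_{j-1}}+\frac{q_j(k)-\bar q}{\theta_j}.\tag{3.5}$$

Write $\|d_j\|_2^2=\sum_{k\in\mathcal G_j}\|d_j(k)\|^2$. We show by induction on $j$ that Lemma 3.2 is applicable and that

$$\sum_{i=0}^j\omega_i^{-1/2}\|d_i\|_2\le V.\tag{3.6}$$

Observe that (3.6) implies $\|v_j(k)\|\le V$ on $\mathcal G_j$.

Since $\|z-x_k\|\le5R/2$, the term $i=0$ is at most $12R$. Suppose (3.6) holds for $j-1$. Then
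$$\|q_{j-1}(k_\pm)-x_k\|\le\theta_{j-1}V+\tfrac32R2^{-j}\le2\theta_jV.$$
The radius in Lemma 3.2 thus satisfies $\xi\le16M_1\theta_j^2V^2\le R$. The three points being averaged lie within $302R$ of $x$, so the required ball lies in $\Omega$ and the lemma applies.

By (2.4), the first terms on the right of (3.5) contribute to (3.6) at most
$$\sum_{i\ge1}\frac{2R}{2^i\theta_i\omega_i}=20R\sum_{i\ge1}\Big(\frac{25}{27}\Big)^i=250R.$$
Since $|\mathcal G_i|\le2^{i+1}$, the second terms contribute at most
$$\sum_{i\ge1}\Big(\frac{2^{i+1}}{\omega_i}\Big)^{1/2}16M_1\theta_iV^2=16\sqrt{20}\,M_1V^2\sum_{i\ge1}\Big(\frac45\Big)^{i/2}\le6R.$$
The total is at most $268R\le V$, which completes the induction.

Let $v=v_J$. The piecewise linear interpolants of $v_j$ and $v_{j-1}$ differ by the interpolant of $d_j$. Hence, for integers $t\in[K-N,K]$,
$$v(t)=\sum_{j=0}^J\sum_{k\in\mathcal G_j}\Lambda_j(k-t)d_j(k).$$
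Every $k_l$ lies in this range. Cauchy–Schwarz, (2.3) and (3.6) give

$$\Big|\sum_{l=1}^m\nu_l^\top v(k_l)\Big|\le2\sqrt N\,V.\tag{3.7}$$

*Step 2: each rejection separates the momentum from the target.* Let $\tau=1/(2500N)$ and $\pi=\tau/\theta_J$. Since $N^{-1}\le\theta_J\le N^{-1/2}$, we have $\pi\le1$.

Consider a trial rejected at index $k$, and put $q=q_J(k)$. Then $(1-\pi)x_k+\pi q=x_k+\tau v(k)$, and
$$(1-\pi)F(x_k)+\pi F(q)\le\phi_k-\tau E=\phi_k-2G\rho<F(w)-G\rho .$$
Moreover, $\|q-w\|\le2\theta_JV$, so
$$(1-\pi)\|x_k-w\|^2+\pi\|q-w\|^2\le\frac{9R^2}{4N^2}+4\tau\theta_JV^2\le147R\rho .$$
Apply (3.2) at $w$ to the points $x_k$ and $q$, with weights $1-\pi$ and $\pi$. This gives
$$g^\top\big(w-x_k-\tau v(k)\big)\ge G\rho-294M_1R\rho\|g\|\ge G\rho-\rho\Gamma/4 .$$
Add the inequality of Lemma 3.3, use $G+\|g\|\ge\Gamma$, and divide by $\Gamma$. If $u^{(l)}$ is the momentum used in the $l$-th rejected trial, we obtain

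$$\nu_l^\top\big(u^{(l)}-\tau v(k_l)\big)\ge\rho/2.\tag{3.8}$$

*Step 3: summing over the rejections.* By the definitions of $u$ and $Q$,
$$\sum_l\nu_l^\top u^{(l)}=-\frac\rho4\Big(Q-\Lambda(0)\sum_l\|\nu_l\|^2\Big)\le\frac\rho4(m-Q).$$
Summing (3.8) and using the failure test, we find
$$-\tau\sum_l\nu_l^\top v(k_l)\ge\frac\rho4(m+Q)\ge\frac{\rho N}4.$$
But (3.7) bounds the left side by $2\tau\sqrt NV=0.24\,\rho N$. This is a contradiction. ∎

We now convert this certificate into a small gradient.

**Lemma 3.5.** *If the pair $(D,N)$ satisfies (3.1) and `PHASE`$(c,D,N)$ satisfies (3.3), then `ATp-FM` halts before completing Step 2 for this pair.*

*Proof.* Consider a failed admissible call, and let $z$ minimize $F$ on $\mathcal B(x,R)$. Then $\nabla F(z)^\top(x-z)=R\|\nabla F(z)\|$. By (3.2) and Lemma 3.4,

$$\frac\lambda4\|x-z\|^2\le F(x)-F(z)\le\frac{\lambda R^2}{100}.\tag{3.9}$$

Hence $\|x-z\|\le R/5$ and $\nabla F(z)=0$. Applying (3.2) again gives $F(x')-F(z)\ge\frac\lambda4\|x'-z\|^2$ for all $x'\in\Omega$. So $z$ is the unique minimizer of $F$ on $\Omega$.

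Step 2(a) ends with such a failure, which gives $\|c-z\|\le D/5$. A success in Step 2(b) moves $x$ by at most $3D/2$ and lowers $F$. By induction, $x$ stays in $\Omega$, hence within $D/5$ of $z$, and hence within $D$ of $c$.

Passing from stage $i-1$ to stage $i$ multiplies $\rho$ by $2^{-5/2}$ and $G$ by $2^{-9/2}$. Since $p\ge2$, this preserves (3.3), so all the calls are admissible.

Let $R_i=D/16^i$. If stage $i-1$ ended with a failure, then stage $i$ starts with $F(x)-F(z)\le2.56\lambda R_i^2$, by (3.9). Each success lowers $F$ by at least $10^{-6}\lambda R_i^2$. Thus stage $i$ also ends with a failure, before reaching its limit of $3\cdot10^6$ calls.

The last failure has $N=1$. It consists of one trial, with $y=x$ and $\rho=R$. From (3.2), Lemma 3.3 and $\|z-y\|\le R/5$,
$$0\ge F(z)-F(w)\ge R\|g\|\Big(1-\frac15-8M_1R\Big)-\frac{R\Gamma}8 .$$
This is impossible if $\|g\|\ge G$. Therefore
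$$\|\nabla f(w)\|\le G+\lambda\|w-c\|\le3\lambda D<\epsilon.\qquad∎$$

**Theorem 3.1.** *Under Assumptions 1–4, `ATp-FM` finds a point with $\|\nabla f\|\le\epsilon$ in at most*

$$\kappa_{\rm up}\left(1+\min\left\{\mathcal C_1+\frac{\Delta}{r\epsilon},\ \ \mathcal C_2+\frac{\Delta}{r^{2/3}}\Big(\frac\mu{\epsilon^4}\Big)^{1/3}\right\}\right)$$

*evaluations. Here $\mu,\mathcal C_1,\mathcal C_2$ are given by (1.2), and $\kappa_{\rm up}$ is an absolute constant.*

*Proof.* Define

$$P=\frac{\Delta\mu}{\epsilon^2}\ge1,\qquad a=\frac{L_0^{1/p}\epsilon^{(p-1)/p}}\mu,\qquad b=\frac{\epsilon}{\mu r}.\tag{3.10}$$

The two entries of the minimum are $P(a+b)$ and $P(a^{2p/(3p+1)}+b^{2/3})$.

If $B\ge15P(a+b)$, Lemma 3.1 shows that the method halts in Step 1 of round $B$.

Suppose instead that
$$B\ge2\cdot10^7P\max\big(1,a^{2p/(3p+1)},b^{2/3}\big),$$
and put $D_*=10^{-7}\epsilon/\mu$. In round $B$, the length $D$ doubles from $\Delta/(\epsilon B)\le D_*/2$ up to $\Delta/\epsilon>D_*$. So some pair has $D\in(D_*/2,D_*]$. This pair satisfies (3.1), and
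$$N=B\epsilon D/\Delta\ge\max\big(a^{2p/(3p+1)},b^{2/3}\big).$$
For this pair, $G=\epsilon\sqrt N/(4\cdot10^8)$ and $\rho\le10^{-7}\epsilon/(\mu N^{3/2})\le10^{-7}r$. Also,
$$192(L_0+L_1\epsilon)\rho^p\le192\cdot10^{-14}\,\epsilon\,(a^p+b^p)N^{-3p/2}\le384\cdot10^{-14}\epsilon\sqrt N\le G.$$
Thus (3.3) holds, and the method halts in round $B$ by Lemma 3.5.

By Lemma 2.4, the total cost is at most an absolute constant times one plus the smaller of the two thresholds on $B$. If $\max(a,b)\ge1$, the term $1$ in the second threshold can be dropped. If $\max(a,b)<1$, the minimum in the statement is its first entry. The bound follows in both cases. ∎

### 3.2 Lower bound

In this subsection, an algorithm may be randomized and may receive derivatives of all orders. We count its output as an evaluated point.

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $\varphi,\Upsilon,\Theta$, all vanishing at $0$, by
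$$\varphi'(t)=\psi(t-1),\qquad\Upsilon'(t)=-\psi(-t-1)-\psi(t-1)\psi(4-t),\qquad\Theta'(t)=t\,\psi(t-1).$$
The function $\Upsilon$ is nonincreasing and at least $-3$. It vanishes on $[-1,1]$, has slope $-1$ on $(-\infty,-2]\cup[2,3]$, and is convex on $[2,\infty)$.

Let $m\ge2$ be even. We take either $\iota=1$ and an integer $N\ge m$, or $\iota=0$ and $N=m$. With $\xi_0=4m$, define
$$\Phi(\xi)=\sum_{i=1}^N\big[\varphi(\xi_{i-1}-\xi_i)+\iota\,\Upsilon(\xi_i/m)\big],\qquad\xi\in\mathbb R^N.$$
For $U\in\mathbb R^{n\times N}$ with orthonormal columns $U_1,\dots,U_N$, set
$$H(x)=\psi(3-\|x\|/R)\,\Phi(U^\top x)+AR\,\Theta(\|x\|/R).$$

**Lemma 3.6.** *There is a constant $C$ depending only on $p$, and there are $A,R$ independent of $n$ and $U$, such that:*

1. *$H(0)-\inf H\le7N$, and $\|\nabla^iH\|\le C$ for $2\le i\le p+1$.*
2. *$\nabla^2H\succeq-\iota Cm^{-2}I$ everywhere.*
3. *If $\|\nabla H(x)\|\le1/(24\sqrt m)$, then $\|x\|<2R$, $U_N^\top x\ge m$ and $\nabla^2H(x)\succeq0$.*

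*Proof.* See Appendix A.2. ∎

**Theorem 3.2.** *For each $p\ge2$ there is $\kappa_{\rm low}>0$ with the following property. Let $\Delta,L_0,\epsilon>0$ and $M_0,M_1\ge0$. For every algorithm, there is a $C^\infty$ function $f$, in some finite dimension, that satisfies Assumptions 1–4 with $L_1=0$ and $\delta=\infty$, and such that, with probability at least $3/4$, none of the first*
$$\big\lfloor\kappa_{\rm low}\min(\mathcal C_1,\mathcal C_2)\big\rfloor$$
*evaluated points is $\epsilon$-stationary. Moreover, $\nabla^2f\succeq-(M_0+M_1\epsilon)I$ everywhere, and $\nabla^2f\succeq0$ wherever $\|\nabla f\|\le\epsilon$.*

*Proof.* We first show that $N$ evaluations do not suffice for $H$. Draw $U$ uniformly at random. Let $H_t$ be $H$ with only the first $t$ summands of $\Phi$ retained. The functions $H$ and $H_t$ agree near $x$ whenever

$$\|x\|>3R\qquad\text{or}\qquad|U_i^\top x|<1/2\ \text{ for all }i\ge t.\tag{3.11}$$

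Consider an auxiliary run in which the $t$-th query $x^{(t)}$ is answered using $H_t$. Then $x^{(t)}$ depends only on $U_1,\dots,U_{t-1}$ and the algorithm's randomness. Conditionally on these, for $i\ge t$, the mean of $(U_i^\top x^{(t)})^2$ is at most $\|x^{(t)}\|^2/(n-N)$.

By Markov's inequality and a union bound, (3.11) holds at $x^{(t)}$ for all $t\le N$, except with probability $36R^2N^2/(n-N)$. Choose $n$ so that this is at most $1/4$. When (3.11) always holds, the auxiliary and true runs coincide, and Lemma 3.6 gives $\|\nabla H(x^{(t)})\|>1/(24\sqrt m)$ for all $t\le N$. By averaging, this conclusion has probability at least $3/4$ for some fixed $U$.

We now rescale. Let $x_{\rm init}=0$ and
$$f(x)=G\rho H(x/\rho),\qquad G=24\epsilon\sqrt m,\qquad\rho=(CG/L_0)^{1/p}.$$
Then $\|\nabla^{p+1}f\|\le L_0$, and the gradient threshold $1/(24\sqrt m)$ becomes $\epsilon$. With $P$ and $a$ as in (3.10), there are $c_1,c_2>0$ depending only on $p$ such that

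$$f(0)-\inf f\le c_1\Delta\,\frac{Nm^{\frac{p+1}{2p}}}{\mathcal C_1},\qquad\nabla^2f\succeq-\iota c_2\mu a\,m^{-\frac{3p+1}{2p}}I.\tag{3.12}$$

Recall that $\mathcal C_1=Pa$ and $\mathcal C_2=Pa^{2p/(3p+1)}$. Let $c_3\ge2$ be a sufficiently large constant depending only on $p$. If $\mathcal C_1<c_3$, the claim is vacuous for $\kappa_{\rm low}\le1/c_3$. So suppose $\mathcal C_1\ge c_3$.

*Case $P\ge c_3$.* Take $\iota=1$, and let $m$ be the least even integer with $m\ge\max(1,2c_2a)^{2p/(3p+1)}$. Set
$$N=\Big\lfloor\mathcal C_1\big/\big(c_1m^{\frac{p+1}{2p}}\big)\Big\rfloor.$$
Since $\mathcal C_1/\max(1,a)=\min(\mathcal C_1,P)\ge c_3$, we have $N\ge m$ for $c_3$ large. Furthermore, $N$ is at least a constant multiple of
$$\mathcal C_1\max(1,a)^{-\frac{p+1}{3p+1}}=\min(\mathcal C_1,\mathcal C_2).$$
By (3.12), the gap is at most $\Delta$ and $\nabla^2f\succeq-\frac\mu2I$. Since $P\ge2$, we have $\mu/2\le M_0+M_1\epsilon$.

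*Case $P<c_3$.* Take $\iota=0$, and let $N=m$ be the largest even integer not exceeding $(\mathcal C_1/c_1)^{2p/(3p+1)}$. Then $f$ is convex, with gap at most $\Delta$. Since $\mathcal C_2=\mathcal C_1^{2p/(3p+1)}P^{(p+1)/(3p+1)}$, the number $N$ is at least a constant multiple of $\mathcal C_2$.

In both cases, Lemma 3.6 gives $\nabla^2f\succeq0$ wherever $\|\nabla f\|\le\epsilon$. Together with $\nabla^2f\succeq-(M_0+M_1\epsilon)I$, this implies Assumption 4. ∎

These functions satisfy $\|\nabla^if\|\le L_0\rho^{p+1-i}$ for $2\le i\le p$. Also, $m\le(\mathcal C_1/c_1)^{2p/(3p+1)}$, so $\rho\to0$ as $\epsilon\to0$. For small $\epsilon$, they therefore also satisfy the remaining one-sided bounds of [13], for any fixed positive constant terms $M_{0,3},\dots,M_{0,p}$.

We can now combine the two theorems.

**Corollary 3.1.** *Let $L_0>0$, and suppose that $\epsilon\le L_0r^p$ and $\Delta\epsilon^2\le L_0^3r^{3p+1}$. Both conditions hold for every $\epsilon$ when $L_1=0$. Then the dimension-free minimax evaluation complexity under Assumptions 1–4 is*
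$$\Theta\big(1+\min(\mathcal C_1,\mathcal C_2)\big),$$
*with constants depending only on $p$. This holds for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.*

*Proof.* The first condition gives $\Delta/(r\epsilon)\le\mathcal C_1$. The second gives $\epsilon^4/\mu\le L_0^3r^{3p+1}$, which is equivalent to $\Delta r^{-2/3}(\mu/\epsilon^4)^{1/3}\le\mathcal C_2$. Apply Theorems 3.1 and 3.2. ∎

For fixed constants and $\epsilon\to0$, the optimal orders are as follows.

| Curvature constants | General $p$ | $p=2$ |
|---|---|---|
| $M_0>0$ | $\epsilon^{-(p+1)/p}$ | $\epsilon^{-3/2}$ |
| $M_0=0<M_1$ | $\epsilon^{-3(p+1)/(3p+1)}$ | $\epsilon^{-9/7}$ |
| $M_0=M_1=0$ | $\epsilon^{-2(p+1)/(3p+1)}$ | $\epsilon^{-6/7}$ |

For $p=2$, the full formula is
$$\Theta\Big(1+\Delta\min\Big\{L_0^{1/2}\epsilon^{-3/2},\ \ L_0^{2/7}\big(M_0+M_1\epsilon+\epsilon^2/\Delta\big)^{3/7}\epsilon^{-12/7}\Big\}\Big).$$

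Because the bounds are uniform in $M_0$ and $M_1$, they also determine how fast negative curvature must vanish with the gradient in order to help.

**Corollary 3.2.** *Replace Assumption 4 by $\nabla^2f\succeq-M\|\nabla f\|^\alpha I$, where $M>0$ and $0<\alpha\le1$. For fixed constants with $L_0>0$, the minimax complexity as $\epsilon\to0$ is $\Theta(\epsilon^{-e})$, where*
$$e=\min\Big\{\frac{p+1}p,\ \frac{(4-\alpha)(p+1)}{3p+1}\Big\}.$$
*In particular, the classical exponent can be improved if and only if $\alpha>1-1/p$.*

*Proof.* For the upper bound, use $t^\alpha\le\epsilon^\alpha+\epsilon^{\alpha-1}t$ and apply Theorem 3.1 with $M_0=M\epsilon^\alpha$ and $M_1=M\epsilon^{\alpha-1}$. For the lower bound, apply Theorem 3.2 with $M_0=M\epsilon^\alpha$ and $M_1=0$. Its last sentence shows that the hard function satisfies the new assumption. ∎

### 3.3 Convex and gradient-dominated case

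Let $f_\star=\inf f$. For convex functions, [13] reaches $f-f_\star\le\epsilon$ in $\mathcal O(|\log\epsilon|\,\epsilon^{-1/p})$ iterations. We obtain the accelerated order under the following condition.

**Assumption 5.** There is a known $D_\star>0$ such that $\min(f(x)-f_\star,\Delta)\le D_\star\|\nabla f(x)\|$ for all $x$.

A convex function satisfies this condition if its level set $\{f\le f_\star+\Delta\}$ lies within $D_\star$ of a minimizer. The compositions $h\circ\Psi$ of Section 2 inherit it from $h$, with $D_\star$ divided by $\varsigma$.

**Corollary 3.3.** *Under Assumptions 1–5 with $M_0=0$, and for $\epsilon\le\Delta$, a restarted `ATp-FM` reaches $f(x)-f_\star\le\epsilon$ in*

$$\mathcal O\left((1+M_1D_\star)^{\frac{p+1}{3p+1}}\Big(\frac{L_0D_\star^{p+1}}\epsilon\Big)^{\frac2{3p+1}}+\Big[1+(1+M_1D_\star)^{\frac13}\Big(\frac{D_\star}r\Big)^{\frac23}\Big]\log\frac{2\Delta}\epsilon\right)$$

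*evaluations, with a constant depending only on $p$.*

*Proof.* For $j=0,1,\dots$, run the method from the previous output, with gap bound $\Delta_j=2^{-j}\Delta$ and tolerance $\epsilon_j=\Delta_j/(2D_\star)$. By Assumption 5, the new output has gap at most $\Delta_{j+1}$. In run $j$ we have $\mu=\epsilon_j(M_1+1/(2D_\star))$. Substitute this in the second bound of Theorem 3.1 and sum over the indices with $\Delta_j>\epsilon$. ∎

The order $\epsilon^{-2/(3p+1)}$ is optimal for deterministic methods even on globally smooth convex functions [2].

## 4 Conclusion and Perspectives

We have determined the evaluation complexity of finding stationary points under local smoothness and the curvature bound (1.1), for all small enough $\epsilon$ and without logarithmic factors. One method attains it over the whole range from convex to general nonconvex functions, using only $\epsilon$ and a bound on the initial gap.

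Some questions remain open. We have not shown that the terms involving $r$ in Theorem 3.1 are sharp, nor treated exponents $\alpha>1$ in Corollary 3.2. Our bounds count evaluations and not the cost of the subproblems. Finally, the constants were chosen for the proofs, and the method has not been tested numerically.

## A Missing Proofs

### A.1 Proof of Lemma 2.1

We may assume $M_0,M_1>0$, since the other cases follow by taking limits. Set
$$t_1=\frac1{4(M_0+M_1\|\nabla f(w)\|)},\qquad y=w+t_1\nabla f(w),\qquad\mathcal B=\mathcal B\Big(y,\frac1{2M_1}\Big).$$
Then $\|w-y\|\le1/(4M_1)$, so $z\in\mathcal B$. Consider the solutions $(x,t)\in\mathcal B\times[0,t_1]$ of

$$x+t\nabla f(x)=y.\tag{A.1}$$

At each of them, Assumption 4 gives
$$I+t\nabla^2f(x)\succeq(1-tM_0-M_1\|x-y\|)I\succeq I/4.$$
By the implicit function theorem, each solution lies on a locally unique branch $x(t)$. Along this branch,
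$$\dot x=-(I+t\nabla^2f)^{-1}\nabla f,\qquad\frac d{dt}\|x-y\|^2=2t\,\nabla f^\top(I+t\nabla^2f)^{-1}\nabla f\ge0.$$
As $t$ decreases, the branch stays in $\mathcal B$ and has bounded speed. It therefore extends to $t=0$, where it equals $y$. By local uniqueness, all solutions lie on the branch through $(w,t_1)$. In particular, they all satisfy $\|x-y\|\le\|w-y\|$.

Let $x$ minimize $f+\|\cdot-y\|^2/(2t_1)$ on $\mathcal B$. By the Lagrange condition, $x$ solves (A.1) for some $t\in(0,t_1]$. Hence $x$ is interior to $\mathcal B$, so we may take $t=t_1$, and thus $x=w$. Comparing the values of the minimized function at $z$ and $w$ gives
$$f(z)\ge f(w)+\nabla f(w)^\top(z-w)-\frac{\|z-w\|^2}{2t_1}.\qquad∎$$

### A.2 Proof of Lemma 3.6

We have $\Phi(0)\le4m\le4N$ and $\Phi\ge-3N$, which gives the bound on $H(0)-\inf H$. Each coordinate occurs in at most two summands, so $\|\nabla\Phi\|\le2\sqrt N$, and $\|\nabla^i\Phi\|$ is bounded in terms of $i$ alone for $i\ge2$. Since $\varphi$ is convex, $\nabla^2\Phi\succeq-\iota\|\Upsilon''\|_\infty m^{-2}I$.

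Let $R\ge4m$. Then $|\Phi(U^\top x)|\le7\sqrt NR$ on $\mathcal B(0,3R)$, so the first term of $H$ has gradient $\mathcal O(\sqrt N)$. In its derivatives of orders $2,\dots,p+1$, the terms in which the cutoff is differentiated are $\mathcal O(\sqrt N/R)$, and they vanish on $\mathcal B(0,2R)$.

The second term of $H$ is convex. Its gradient is $\beta(x)x$, where $0\le\beta\le A/R$ and $\beta=A/R$ for $\|x\|\ge2R$. Its derivatives of orders $2,\dots,p+1$ are $\mathcal O(A/R)$.

Choose $A$ to be a sufficiently large multiple of $\sqrt N$. Then $\|\nabla H(x)\|\ge1$ for $\|x\|\ge2R$, and everywhere

$$\nabla^2H(x)\succeq\psi(3-\|x\|/R)\,U\nabla^2\Phi(U^\top x)U^\top.\tag{A.2}$$

Now choose $R\ge192m^2A$. Statements 1 and 2 follow.

For statement 3, suppose $\|\nabla H(x)\|\le1/(24\sqrt m)$. Then $\|x\|<2R$, and $\xi=U^\top x$ satisfies $U^\top\nabla H(x)=\nabla\Phi(\xi)+\beta\xi$. Put $\sigma_i=\varphi'(\xi_{i-1}-\xi_i)\in[0,1]$ and $\sigma_{N+1}=0$, so that
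$$\partial_i\Phi=\sigma_{i+1}-\sigma_i+\frac\iota m\Upsilon'(\xi_i/m).$$
Let $\{a,\dots,b\}\subseteq\{1,\dots,N\}$ be an interval of at most $8m$ indices on which $\xi_i\le3m$. Then
$$\sum_{i=a}^b\partial_i\Phi\ge-\frac{\sqrt{8m}}{24\sqrt m}-\frac{24m^2A}R\ge-\frac14 .$$
Equivalently,

$$\sigma_{b+1}\ge\sigma_a+\frac\iota m\sum_{i=a}^b|\Upsilon'(\xi_i/m)|-\frac14.\tag{A.3}$$

*Case $\iota=0$.* Suppose $\xi_N<m$, and let $a-1$ be the last index with $\xi_{a-1}>3m$. The sequence drops by more than $2m$ over at most $N=m$ links, so $\sigma_i=1$ for some $i\ge a$. Then (A.3) on $\{i,\dots,N\}$ gives $\sigma_{N+1}\ge3/4$, a contradiction. Hence $\xi_N\ge m$, and $H$ is convex by (A.2).

*Case $\iota=1$.* We claim that $\xi_i\ge2m$ for all $i$. Otherwise, let $j$ be the first index with $\xi_j<2m$, and let $i_0-1$ be the last index before $j$ with $\xi_{i_0-1}>3m$. Choose indices $a\le a'$ as follows.

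- If $\xi_{i-1}-\xi_i\ge2$ for some $i\in\{i_0,\dots,j\}$, put $a=a'=i$. Then $\sigma_a=1$.
- Otherwise $j-i_0\ge m/2$. Put $a=i_0$ and $a'=i_0+m/2$. Then $\xi_i\in[2m,3m]$ for $a\le i<a'$.

In both cases, $\xi_i\le3m$ on $\{a,\dots,a'\}$, and
$$\sigma_a+\frac1m\sum_{i=a}^{a'}|\Upsilon'(\xi_i/m)|\ge\frac12.$$
Apply (A.3) successively for $b=a',\dots,a'+7m$. Each application gives $\sigma_{b+1}\ge1/4$. This implies $b<N$ and $\xi_{b+1}\le\xi_b-1$, which permits the next application.

It follows that $\xi_i\le-2m$ for $a'+5m\le i\le a'+7m$. For these indices $|\Upsilon'(\xi_i/m)|=1$, so the last application of (A.3) gives $\sigma_{b+1}>1$. This contradiction proves the claim.

In particular, $\xi_N\ge m$. Since $\Upsilon$ is convex on $[2,\infty)$, we also have $\nabla^2\Phi(\xi)\succeq0$, and (A.2) gives $\nabla^2H(x)\succeq0$. ∎
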